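# Asymptotically efficient allocation rules for the multiarmed bandit problem with a varying number of plays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At stage $t$ a controller must sample $m_t$ out of $N$ processes, where $m_1,m_2,\dots$ is an arbitrary sequence. More generally, the admissible sets at each stage are the bases of an arbitrary matroid, so arms may also be unavailable. Rewards come from a log-concave one-parameter family and are either i.i.d. with light tails or finite-state Markov. For every sequence of constraints and every configuration of parameters we give an explicit lower bound $L_t$, valid to within $o(\log t)$, for the regret of uniformly good rules.

The remaining results assume that arms with equal parameters are interchangeable in the constraints. This is automatic if only the number of plays varies, or if the parameters are distinct. We show that $L_t$ is the exact optimum when the horizon and the constraints are known. We give a necessary and sufficient condition for a single rule to attain it at all horizons, and show that the condition can fail. Finally, we construct one rule, told neither the horizon nor the future constraints, that attains the bound at all horizons whenever any uniformly good rule does.

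## 1. Introduction

There are $N$ arms. Arm $j$ has an unknown real parameter $\theta_j$ and mean reward $\mu_j=\mu(\theta_j)$. Anantharam, Varaiya and Walrand [1], extending Lai and Robbins [13], found the cost of learning when the same number $m$ of arms is played at every stage. If $\theta_1\ge\dots\ge\theta_N$, this cost is asymptotically

$$\sum_{j:\,\theta_j<\theta_m}\frac{\mu_m-\mu_j}{I(\theta_j,\theta_m)}\,\log t, \tag{1.1}$$

where $I$ is the Kullback–Leibler number.

When $m$ counts waiting jobs or active users, it changes over time for reasons outside the controller's model. It enters (1.1) twice: it fixes how much evidence is needed against arm $j$, and it fixes the price of a sample. Once $m$ varies these two roles separate, because evidence needed at one stage may be cheaper, or free, at another. We ask what replaces (1.1) for an individual sequence $(m_t)$, and whether one must know the sequence in order to be efficient.

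For fixed $m$, further efficient rules are given in [11, 15, 16]. A fixed matroid constraint was introduced in [12] and solved in [19]. Regret bounds for a varying number of plays appear in [5, 14], without an exact optimum. For arbitrary availability of arms, Kleinberg, Niculescu-Mizil and Sharma [10] determine the regret on the worst sequence up to a constant factor. Exact constants in changing environments are known when the environment has a stochastic model, such as a controlled Markov chain [7] or i.i.d. contexts [9]. The idea of exploring when it is cheap appears in [20]. To our knowledge, no earlier result gives the optimal regret for each individual sequence.

The reward assumptions are in §2, and the lower bound $L_t$ is in §3. That section also defines an explicit *defect* $W_t$. Suppose that tied arms are interchangeable. Then, up to $o(\log t)$:

- Every uniformly good rule, even one designed for the given sequence, exceeds the lower bound by a constant multiple of $W_t$ at some stage up to $t$ (§3).
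- One rule that knows nothing of the future exceeds it by at most another constant multiple of $W_t$ (§§4–5).

This rule is therefore efficient whenever efficiency is possible. Guarantees of this form were introduced, for consistency in supervised learning, by Hanneke [8]. Under the same assumption on ties, §6 shows that $L_t$ is exact for a known horizon and sequence. In §7 we evaluate the bound, give a sequence with $m_t\in\{1,2\}$ that admits no efficient rule, and show that the assumption on ties cannot be dropped from the upper bound.

## 2. Setup

**Rewards.** The parameters lie in an open interval $\Theta$, and $C=(\theta_1,\dots,\theta_N)$ is the configuration. Arms are independent, and an arm advances only when played. Its successive rewards $Y_1,Y_2,\dots$ follow one of two models.

(i) They are i.i.d. with a positive density $f(y,\theta)$ relative to a fixed measure. The function $\log f(y,\theta)$ is concave in $\theta$, and each $\theta$ has $\mathbf E_\theta e^{u|Y_1|}<\infty$ for some $u>0$.

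(ii) They form an irreducible aperiodic Markov chain on a finite subset of $\mathbb R$, with a positive initial distribution. The set of possible transitions does not depend on $\theta$, and on this set $\log P(y,y',\theta)$ is concave in $\theta$.

The mean $\mu(\theta)$, taken under the stationary law in (ii), is assumed continuous and strictly increasing. The Kullback–Leibler number $I(\theta,\lambda)$, taken per transition in (ii), is assumed finite and jointly continuous for $\theta<\lambda$. It is then positive there. Model (i) includes the Bernoulli, Poisson, exponential and fixed-variance normal families in their natural parameters.

**Constraints.** At stage $t$ the controller is shown the family $\mathcal B_t$ of bases of a matroid on $[N]=\{1,\dots,N\}$ and must play one base. The sequence $(\mathcal B_t)$ is deterministic and arbitrary. The main example is the family of all $m_t$-subsets of $[N]$, with $1\le m_t\le N$. Another is the family of all $m_t$-subsets of a set that changes with $t$.

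An arm is *available* if it lies in some base. A pair $(j,i)$ is an *exchange* for a base $B$ if $j\notin B$, $i\in B$ and $B-i+j$ is a base. For a vector $y$ write $y(A)=\sum_{j\in A}y(j)$ and $\|y\|=\max_j|y(j)|$. Put

$$\rho_t(A)=\min_{B\in\mathcal B_t}|B\cap A|,\qquad \rho_{s,t}(A)=\sum_{s<u\le t}\rho_u(A).$$

We use the following standard facts [2, 6].

**(M1)** A base has maximal total weight if and only if no exchange increases its weight. Such a base meets $A$ in exactly $\rho_t(A)$ arms whenever every arm in $A$ is strictly lighter than every arm outside $A$.

**(M2)** For bases $B,B'$ there is a bijection $\pi:B'\setminus B\to B\setminus B'$ such that each $(j,\pi(j))$ is an exchange for $B$. In particular, any available arm can be brought into $B$ by at most one exchange.

**(M3)** For supermodular $g$ with $g(\emptyset)=0$, let
$$\mathsf B(g)=\{y:\ y(A)\ge g(A)\text{ for all }A,\ \ y([N])=g([N])\}.$$
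The function $\rho_t$ is supermodular, and $\mathsf B(\rho_t)$ is the convex hull of the indicator vectors of the bases. Moreover:

- $\mathsf B(g)+\mathsf B(g')=\mathsf B(g+g')$.
- If $\mathsf B(g)\cap\{y\ge d\}$ is nonempty, it equals $\mathsf B(g^d)$, where $g^d(A)=\max_{A'\subseteq A}[g(A')+d(A\setminus A')]$ is supermodular.
- For any chain of sets, some $y\in\mathsf B(g)$ has $y(A)=g(A)$ along the chain.

Two arms are *interchangeable* if transposing them preserves every $\mathcal B_t$. We call $C$ *regular* if any two arms with equal parameters are interchangeable.

**Regret.** A *schedule* is a sequence of vectors with $y_0=0$ and $y_t-y_{t-1}\in\mathsf B(\rho_t)$. A base is *optimal* if it maximizes the sum of the means. Let $\omega$ be the schedule whose increment at each stage is the average of the optimal bases.

Let $\nu_1>\dots>\nu_p$ be the distinct means. There is no regret if $p=1$, so assume $p\ge2$. Put
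$$\Delta=\min_k(\nu_k-\nu_{k+1}),\qquad A_0=[N],\qquad A_k=\{j:\mu_j<\nu_k\}.$$
By (M1), the *cost* of a vector $y$ with total $\rho_{0,t}([N])$ is

$$r_t(y)=\sum_j\mu_j\,[\omega_t(j)-y(j)]=\sum_{k=1}^{p-1}(\nu_k-\nu_{k+1})\,[y(A_k)-\rho_{0,t}(A_k)]. \tag{2.1}$$

A rule chooses bases using past rewards and independent randomization. Unless we say otherwise, it may also use the whole sequence $(\mathcal B_t)$. Let $T_t(j)$ be the number of plays of arm $j$ in the first $t$ stages. Then $\mathbf ET$ is a schedule, and the *regret* is
$$R_t(C)=r_t(\mathbf ET_t).$$
This is the loss in expected reward, exactly in model (i), and up to a bounded term in model (ii) by [1, Part II, Lemma 2.1]. If $D_t$ counts the stages up to $t$ at which a nonoptimal base is played, then

$$\Delta D_t\le r_t(T_t)\le N(\nu_1-\nu_p)D_t. \tag{2.2}$$

A rule is *uniformly good* for $(\mathcal B_t)$ if $R_t(C)=o(t^\alpha)$ for all $C$ and all $\alpha>0$. The same definition applies to a *family* of rules, one for each horizon $t$, with $R_t$ computed under the rule for horizon $t$. A single rule is a constant family.

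The letter $K$ denotes constants that do not depend on time or on the constraints.

## 3. A lower bound for the regret along an arbitrary sequence

Suppose that $j$ is available at stage $t$ and that some optimal base $B$ omits it. The *border* of $j$ at this stage is

$$\lambda=\min\{\theta_i:\ (j,i)\text{ is an exchange for }B\}\ \ge\theta_j .$$

By (M1), after $\theta_j$ is replaced by $\lambda'$, arm $j$ lies in every optimal base if and only if $\lambda'>\lambda$. So the border does not depend on $B$. If $\lambda=\theta_j$, then $j$ lies in some optimal base.

Let $n_t(j,\lambda)$ count the stages up to $t$ at which $j$ has border $\lambda$. Define the *demand* for arm $j$ by

$$d_t(j)=\max_{\lambda>\theta_j}\ \min\Big\{\frac{n_t(j,\lambda)}N,\ \frac{\log(1+n_t(j,\lambda))}{I(\theta_j,\lambda)}\Big\}. \tag{3.1}$$

The first term of the minimum matters only for small counts, and it makes the demands feasible. Next put

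$$g_t(A)=\max_{(s_j)\in\{0,\dots,t\}^A}\Big[\sum_{j\in A}d_{s_j}(j)+\sum_{u=1}^t\rho_u(\{j\in A:s_j<u\})\Big], \tag{3.2}$$

$$L_t=\sum_{k=1}^{p-1}(\nu_k-\nu_{k+1})\,[g_t(A_k)-\rho_{0,t}(A_k)]. \tag{3.3}$$

Since $d_t$ increases with $t$ and $\rho_u(A)$ increases with $A$,

$$0\le g_t(A)-\rho_{0,t}(A)\le d_t([N])\le K\log(1+t). \tag{3.4}$$

The *ideal count* of an arm $j\in A_{k-1}\setminus A_k$ is

$$x_t^*(j)=\frac{g_t(A_{k-1})-g_t(A_k)}{|A_{k-1}\setminus A_k|}.$$

It depends only on $C$ and $\mathcal B_1,\dots,\mathcal B_t$.

The ideal counts need not form a schedule, because the best plan for a longer horizon may use the past differently. For any sequence $x=(x_s)$ of vectors define the *defect*

$$W_t[x]=\max\{\rho_{s,u}(A)-x_u(A)+x_s(A):\ A\subseteq[N],\ 0\le s\le u\le t\},$$

and put $W_t=W_t[x^*]$. The defect is nonnegative and vanishes on schedules. It satisfies

$$|W_t[x]-W_t[x']|\le 2N\max_{s\le t}\|x_s-x'_s\|. \tag{3.5}$$

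**Lemma 3.1:** For each $t$ there is a schedule $y$ with $y_s\ge d_s$ for all $s\le t$ and $y_t(A_k)=g_t(A_k)$ for $0\le k\le p$. In particular, $x_t^*$ is nonnegative with total $\rho_{0,t}([N])$, and $r_t(y_t)=r_t(x^*_t)=L_t$.

If $C$ is regular, $y$ can be chosen so that $y_t=x_t^*$ and $\|y_s-\omega_s\|\le d_t([N])$ for $s\le t$.

**Proof:** At each stage, average $N$ bases, of which the $j$th contains arm $j$ whenever that arm is available. By (3.1), this schedule meets all demands.

Let $\mathcal Y_s$ be the set of values $y_s$ of schedules that meet the demands up to stage $s$. It is nonempty, and
$$\mathcal Y_s=(\mathcal Y_{s-1}+\mathsf B(\rho_s))\cap\{y\ge d_s\}.$$
Splitting (3.2) according to $A'=\{j:s_j<s\}$ gives $g_s=(g_{s-1}+\rho_s)^{d_s}$. By (M3) and induction, $\mathcal Y_s=\mathsf B(g_s)$ with $g_s$ supermodular. The chain $(A_k)$ now gives the first claim.

If $C$ is regular, average $y$ over all permutations of tied arms. These permutations preserve the constraints, the demands, $\omega$ and the sets $A_k$. The averaged schedule therefore meets the demands and ends at $x_t^*$. Each difference $y_s(A_k)-\omega_s(A_k)$ is nondecreasing in $s$, so it lies in $[0,d_t([N])]$ by (3.4). Taking differences in $k$ gives the last claim. ∎

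**Lemma 3.2:** Let $\eta\ge0$, and let $y$ be a schedule with $y_s(j)\ge d_s(j)-\eta$ for all $j$ and all $s\le t$. Then $r_t(y_t)\ge L_t-K\eta$. If $C$ is regular, then also

$$\max_{0\le s\le t}\,[r_s(y_s)-L_s]\ge\frac{\Delta}{2N}W_t-K\eta .$$

**Proof:** For any times $s_j\le s\le t$,

$$y_s(A)=\sum_{j\in A}y_{s_j}(j)+\sum_{u\le s}(y_u-y_{u-1})(\{j\in A:s_j<u\}).$$

Hence $y_s(A)\ge g_s(A)-N\eta$, and (2.1) gives the first claim.

Let $\Gamma\ge0$ be the maximum in the second claim. By (2.1), each difference $y_s(A_k)-g_s(A_k)$ lies between $-N\eta$ and $\Gamma/\Delta+K\eta$. Averaging $y$ over permutations of tied arms gives a schedule $\bar y$ with $\|\bar y_s-x^*_s\|\le\Gamma/\Delta+K\eta$ for all $s\le t$. Since $W_t[\bar y]=0$, (3.5) finishes the proof. ∎

**Theorem 3.1:** Fix any sequence of constraints and any $C$. For a uniformly good family, the rule for horizon $t$ satisfies

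$$\max_j\max_{s\le t}\,[d_s(j)-\mathbf ET_s(j)]\le o(\log t). \tag{3.6}$$

Consequently $R_t(C)\ge L_t-o(\log t)$. If $C$ is regular, every single uniformly good rule also satisfies

$$\max_{0\le s\le t}\,[R_s(C)-L_s]\ge\frac\Delta{2N}W_t-o(\log t). \tag{3.7}$$

**Proof:** By Lemma 3.2, applied to $y=\mathbf ET$, it suffices to prove (3.6). We use the change of measure of [1, 13].

Fix $j$, a parameter $\lambda>\theta_j$ occurring in $C$, and $0<\varepsilon<1/4$. Write $n=n_s(j,\lambda)$. If $n<t^\varepsilon$, the corresponding term of (3.1) is at most $(\varepsilon\log t+1)/I(\theta_j,\lambda)$. So suppose that $n\ge t^\varepsilon$.

Choose $\lambda'>\lambda$ with $I(\theta_j,\lambda')\le(1+\varepsilon)I(\theta_j,\lambda)$. Let $C'$ be $C$ with $\theta_j$ replaced by $\lambda'$, and put
$$a=\Big\lfloor\frac{(1-2\varepsilon)\log n}{I(\theta_j,\lambda')}\Big\rfloor .$$
Under $C'$, every optimal base contains $j$ at each of the $n$ counted stages. Hence, for large $t$,
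$$P_{C'}\{T_s(j)\le a\}\le\frac{\mathbf E_{C'}D_t}{n-a}\le\frac{2\,\mathbf E_{C'}D_t}{n}.$$

The event $\{T_s(j)\le a\}$ involves arm $j$ only through its first $a$ rewards. Let $\ell_a$ be their log likelihood ratio of $\theta_j$ to $\lambda'$. Then

$$P_C\{T_s(j)\le a\}\le P_C\{\ell_a>(1-\varepsilon)\log n\}+2n^{-\varepsilon}\,\mathbf E_{C'}D_t .$$

The first term tends to zero because $\ell_a/a\to I(\theta_j,\lambda')$ almost surely. The second is at most $2t^{-\varepsilon^2}\mathbf E_{C'}D_t$, which tends to zero by (2.2) and uniform goodness. Both limits are uniform over $s\le t$ with $n\ge t^\varepsilon$.

Thus $\mathbf ET_s(j)\ge(1-o(1))a$. Letting $\varepsilon\downarrow0$ gives (3.6). ∎

## 4. Construction of statistics and targets

Call a single uniformly good rule *asymptotically efficient* at $C$, for the given sequence, if
$$R_t(C)\le L_t+o(\log t).$$
Our rule needs a test, an estimate of the ideal counts, and a way of following that estimate.

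Given $a$ rewards from one arm, let $\hat\theta_a$ be the parameter whose mean equals the sample mean. If there is no such parameter, or if $a=0$, use a fixed point of $\Theta$. Put $\hat\mu_a=\mu(\hat\theta_a)$ and $\gamma(a)=(1+a)^{-1/4}$.

Let $p_a(\theta)$ be the likelihood, conditional on the first reward in model (ii), with $p_0=1$. Fix positive weights $w_u$, indexed by the positive rationals and summing to one. Define

$$\Lambda_a(\lambda)=\sum_{u:\ \lambda-u\in\Theta}w_u\,\frac{p_a(\lambda-u)}{p_a(\lambda)} .$$

This is a discrete version of the mixture statistic in [1, §4]. Large values are evidence that the parameter lies below $\lambda$.

**Lemma 4.1:** For every $\theta\in\Theta$ the following hold.

(1) $\Lambda_a(\lambda)$ is nondecreasing in $\lambda$, and $P_\theta\{\sup_a\Lambda_a(\theta)\ge z\}\le1/z$.

(2) Given $\lambda>\theta$ and $\varepsilon>0$, there is $\lambda^-\in(\theta,\lambda)$ such that
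$$P_\theta\{(I(\theta,\lambda)^{-1}+\varepsilon)\log\Lambda_a(\lambda^-)<a\}\le Ke^{-a/K}.$$

(3) $P_\theta\{|\hat\mu_a-\mu(\theta)|>v\}\le Ke^{-av^2/K}$ for $0<v\le1$.

**Proof:** Concavity of $\log p_a$ makes each ratio nondecreasing in $\lambda$, and the range of summation grows with $\lambda$. Under $\theta$, the sequence $\Lambda_a(\theta)$ is a nonnegative martingale of mean at most one. The maximal inequality gives (1).

For (2), choose $\lambda^-$ with $u=\lambda^--\theta$ rational and $I(\theta,\lambda^-)^{-1}<I(\theta,\lambda)^{-1}+\varepsilon$. Then
$$\log\Lambda_a(\lambda^-)\ge\log w_u+\log\frac{p_a(\theta)}{p_a(\lambda^-)} .$$
In model (i), the last term is a sum of i.i.d. variables $X$ with $\mathbf EX=I(\theta,\lambda^-)$ and $\mathbf Ee^{-X}=1$, so Chernoff's bound applies to its lower tail. In model (ii), use Hoeffding's inequality for functions of the transitions of a finite irreducible chain [17].

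The same inequalities give (3) for the sample mean. The sample mean equals $\hat\mu_a$ whenever it is close enough to $\mu(\theta)$, so (3) follows. ∎

The next lemma shows that a greedy procedure follows any target to within a multiple of its defect. The procedure is a matroid form of the carpool rule of Fagin and Williams [4]. Related perturbation bounds for max-weight scheduling appear in [18].

**Lemma 4.2:** Let $x_0=0$ and $x_s([N])=\rho_{0,s}([N])$ for all $s$. Starting from $V_0=0$, let $Q_s$ minimize $(V_{s-1}-x_{s-1})(B)$ over $B\in\mathcal B_s$, and put $V_s=V_{s-1}+\mathbf 1_{Q_s}$. Then

$$\max_{s\le t}\|V_s-x_s\|\le N\,(W_t[x]+N).$$

**Proof:** Put $\zeta=V-x$, so that $\zeta_s([N])=0$. Let $M_k$ be the maximum of $\zeta_u(A)$ over $u\le t$ and $|A|=k$. Then $M_0=M_N=0$.

For $0<k<N$, take $u$ and $A$ attaining $M_k$. Let $s\le u$ be the last time at which $\zeta_s(i)\le\zeta_s(j)$ for some $i\in A$ and $j\notin A$. Such a time exists because $\zeta_0=0$. By (M1), $|Q_v\cap A|=\rho_v(A)$ for $s+1<v\le u$. Therefore
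$$M_k\le\zeta_s(A)+W_t[x]+N.$$
By the choice of $i$ and $j$,
$$2\zeta_s(A)\le\zeta_s(A-i)+\zeta_s(A+j)\le M_{k-1}+M_{k+1}.$$

It follows that $M_k-k(N-k)(W_t[x]+N)$ is convex in $k$. It vanishes at $0$ and $N$, so it is nonpositive. The cases $k=1$ and $k=N-1$ bound $\zeta_s(j)$ above and below. ∎

**The estimated ideal counts.** After stage $s$, join arms $i$ and $j$ if they are interchangeable in $\mathcal B_1,\dots,\mathcal B_s$ and their estimated means differ by at most $\gamma(T_s(i))+\gamma(T_s(j))$.

Give each connected component a rational parameter in $\Theta$ within $1/s$ of the estimate for its lowest-numbered arm. Use distinct values for distinct components, chosen by a fixed convention. Call the resulting configuration $\tilde C_s$. Let $\tilde x_s$ be the vector $x^*_s$ computed for $\tilde C_s$, and put $\tilde x_0=0$.

## 5. A rule that is efficient whenever possible

Put
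$$b(c)=\log(c+3)\,\log\log(c+3),\qquad z(c)=(c+3)\log^2(c+3).$$

For use in §6, we describe the rule with two general inputs. The first is a sequence of targets $x_s$ as in Lemma 4.2, with $x_s$ known after stage $s$. The second is an integer $h\ge0$. **The rule $\Phi^*$ is the case $x=\tilde x$, $h=0$.** It uses neither a horizon nor any future constraint.

At stage $s$, let $T(j)$, $\hat\theta(j)$, $\hat\mu(j)$ and $\Lambda^j$ be the statistics of arm $j$ from earlier stages. Let $c(j,i)$ count the earlier stages at which $(j,i)$ was an exchange for the base played. Note that $c(j,i)\le T(i)$.

1. *Proposal.* Compute $Q_s$ and $V_s$ as in Lemma 4.2. Thus $V$ counts proposals, whether or not they are played.

2. *Veto.* Call $Q_s$ *suspect* if it has an exchange $(j,i)$ with
$$\hat\mu(j)-\gamma(T(j))>\hat\mu(i)+\gamma(T(i)).$$
If $Q_s$ is suspect and at least $b(s\vee h)$ suspect proposals have already been accepted, veto it and let $B$ maximize the sum of the estimated means. Otherwise accept it and put $B=Q_s$.

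3. *Top-up.*

   (a) If a least sampled available arm $j$ has $T(j)<\sqrt{\log s}$, put $j$ into $B$, using one exchange if necessary.

   (b) Otherwise, if $B$ has an exchange $(j,i)$ with
   $$T(j)<b(c(j,i))\quad\text{and}\quad\Lambda^j(\hat\theta(i))<z(c(j,i)),$$
   make one such exchange.

   In either case we say that $j$ is *topped up*.

4. Play the resulting base.

**Heuristics:** Top-ups are not credited against the plan. If evidence runs short while samples are expensive, step 3 buys some, and step 1 still buys the full planned amount at the next cheap opportunity. The expensive samples then remain as a reserve against the next shortage. The reserve grows to the size that the sequence requires, although the rule never estimates that size.

**Theorem 5.1:** For every configuration and every sequence of constraints, $\Phi^*$ has regret $O(\log t\,\log\log t)$, so it is uniformly good. If $C$ is regular, then

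$$R_t(C)\le L_t+N^3(\nu_1-\nu_p)\,W_t+o(\log t), \tag{5.1}$$

and the right side is $O(\log t)$. The $o(\log t)$ term is uniform over all sequences for which $C$ is regular.

Together with (3.7), this gives the main conclusion.

**Corollary 5.1:** Fix a sequence and a regular $C$. The following are equivalent:

(a) some uniformly good rule, possibly designed for this sequence and this $C$, is asymptotically efficient at $C$;

(b) $W_t=o(\log t)$;

(c) $\Phi^*$ is asymptotically efficient at $C$.

Whether or not these hold, the regret $R$ of $\Phi^*$ and the regret $R'$ of any uniformly good rule satisfy

$$R_t(C)-L_t\le\frac{2N^4(\nu_1-\nu_p)}{\Delta}\,\max_{0\le s\le t}\,[R'_s(C)-L_s]+o(\log t).$$

**Proof of Theorem 5.1:** We state three steps, deduce the theorem, and then prove the steps. All estimates are uniform in the constraints. Write $\hat\mu^j_a$ and $\Lambda^j_a$ for the statistics formed from the first $a$ rewards of arm $j$.

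**Step A:** For every $C$ there is an integrable random variable $Z$, depending only on the reward sequences, such that for any targets and any $h$,
$$D_t\le K\,b(t\vee h)+Z .$$

For the other two steps, fix $\varepsilon>0$. For large $t$ put
$$a_t=\sqrt{\tfrac12\log\log t},\qquad q=\big\lceil\sqrt{\log t}+N(a_t+1)\big\rceil .$$
Let $G_t$ be the event that $Z\le b(t)$ and that, for all $j$ and all $a\ge a_t$,

$$|\hat\mu_a^j-\mu_j|\le\gamma(a), \tag{5.2}$$

$$a\le\big(I(\theta_j,\lambda)^{-1}+\varepsilon\big)\log\Lambda^j_a(\lambda^-)\quad\text{for every }\lambda>\theta_j\text{ in }C. \tag{5.3}$$

Here $\lambda^-$ is supplied by Lemma 4.1(2) for the pair $(\theta_j,\lambda)$. By Lemma 4.1 and Markov's inequality,

$$P(G_t^c)\le \frac{\mathbf EZ}{b(t)}+Ke^{-\sqrt{a_t}/K}=o\Big(\frac1{\log\log t}\Big).$$

For $h\le t$, Step A and (2.2) therefore give

$$\mathbf E[r_t(T_t);G_t^c]\le Kb(t)P(G_t^c)+K\,\mathbf EZ=o(\log t). \tag{5.4}$$

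**Step B:** Fix $\kappa>0$, let $t$ be large, and let $h\in\{0,t\}$. Consider an outcome in $G_t$ at which, for some $\delta\ge0$, all $1\le s\le t$ and all $j$,

$$\|x_s-\omega_s\|\le\kappa\,(\log(s\vee h)+q),\qquad x_s(j)\ge d_s(j)-\delta. \tag{5.5}$$

At this outcome,
$$\|T_t-x_t\|\le N^2W_t[x]+N\delta+4N\varepsilon\log t .$$

**Step C:** If $C$ is regular, there are numbers $\varepsilon_t\to0$ such that, for large $t$, on $G_t$,
$$\|\tilde x_s-x_s^*\|\le\varepsilon_t\log(1+s)+Kq\qquad(s\le t).$$

*Combining the steps.* Step A and (2.2) give the first assertion of the theorem.

Now let $C$ be regular. By Lemma 3.1, $x_s^*\ge d_s$ and $\|x_s^*-\omega_s\|\le K\log(1+s)$. In particular, $L_t$ and $W_t$ are $O(\log t)$.

By Step C, on $G_t$ the targets $\tilde x$ satisfy (5.5) with a fixed $\kappa$ and with $\delta=o(\log t)$. By (3.5), $W_t[\tilde x]\le W_t+o(\log t)$. Step B then gives
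$$\|T_t-x_t^*\|\le N^2W_t+4N\varepsilon\log t+o(\log t)\qquad\text{on }G_t .$$
The two vectors have equal totals, so
$$r_t(T_t)\le L_t+N(\nu_1-\nu_p)\|T_t-x_t^*\|.$$
Take expectations on $G_t$, add (5.4), and let $\varepsilon\downarrow0$. This proves (5.1).

**Proof of Step A:** A top-up by stage $t$ plays an arm with fewer than $\max\{\sqrt{\log t},b(t)\}$ samples. Hence there are at most $Kb(t)$ top-ups. At most $b(t\vee h)+1$ suspect proposals are accepted.

At every other stage, each exchange $(j,i)$ for the base played satisfies

$$\hat\mu(j)-\gamma(T(j))\le\hat\mu(i)+\gamma(T(i)), \tag{5.6}$$

and, with $c=c(j,i)$,

$$T(j)\ge b(c)\quad\text{or}\quad\Lambda^j(\hat\theta(i))\ge z(c). \tag{5.7}$$

If this base is not optimal, (M1) provides such an exchange with $\mu_j\ge\mu_i+\Delta$.

Call a sample size $a$ *bad* for arm $i$ if $|\hat\mu^i_a-\mu_i|+\gamma(a)\ge\Delta/2$. Suppose that $T(i)$ is not bad for $i$. Then $\hat\theta(i)<\theta_j$, and (5.6) shows that $T(j)$ is bad for $j$. By (5.7) and the monotonicity of $\Lambda^j$, the following event occurs:

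$$F_{j,c}=\{\text{some }a\ge b(c)\text{ is bad for }j\}\cup\{\sup_a\Lambda^j_a(\theta_j)\ge z(c)\}.$$

Both $T(i)$ and $c(j,i)$ increase at this stage. So each pair $(i,T(i))$, and each triple $(j,i,c)$, is used at most once. The number of such nonoptimal stages is therefore at most

$$Z=\sum_i\#\{a\ge0:\ a\text{ is bad for }i\}+N\sum_j\sum_{c\ge0}\mathbf 1(F_{j,c}).$$

By Lemma 4.1, $a$ is bad with probability at most $Ke^{-a/K}$, and
$$P(F_{j,c})\le Ke^{-b(c)/K}+1/z(c).$$
Both bounds are summable, the second because $b(c)/\log c\to\infty$. Thus $\mathbf EZ<\infty$. ∎

Steps B and C use the following consequence of 3(a):

$$T_s(j)\le a_t\ \Longrightarrow\ j\text{ was available in at most }q\text{ of the first }s\text{ stages}. \tag{5.8}$$

To see this, note that $\sqrt{\log u}>a_t$ for $u>\sqrt{\log t}$. If $j$ is available at such a stage $u\le s$, then 3(a) plays an arm with at most $a_t$ samples. That can happen at most $N(a_t+1)$ times.

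**Proof of Step B:** We first bound the number of vetoes, and then the sample size at a top-up.

**Lemma 5.1:** There are at most $Kq$ vetoes up to stage $t$.

**Proof:** Since $\omega$ is a schedule, (3.5), (5.5) and Lemma 4.2 give
$$\|V_s-\omega_s\|\le K(\log(s\vee h)+q).$$
Each nonoptimal proposal adds at least $\Delta$ to $r_s(V_s)$. So the number of nonoptimal proposals up to stage $s$ satisfies a bound of the same form.

By (5.2), an optimal proposal can be suspect only if some available arm has at most $a_t$ samples. By (5.8), this happens at no more than $N(q+1)$ stages. Hence, for a constant $K_1$, there are at most $K_1(\log(s\vee h)+q)$ suspect proposals up to stage $s$.

A veto at stage $s$ thus requires $b(s\vee h)\le K_1(\log(s\vee h)+q)$. If $\log(s\vee h)>q$, this implies $\log q\le2K_1$, which is false for large $t$. So the last veto has $\log(s\vee h)\le q$, and there are at most $2K_1q$ vetoes. ∎

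**Lemma 5.2:** If $j$ is topped up at a stage $s\le t$, then
$$T_{s-1}(j)\le x_{s-1}(j)+\delta+2\varepsilon\log t .$$

**Proof:** Since $x_{s-1}(j)+\delta\ge0$, we may suppose that $T_{s-1}(j)>\varepsilon\log t$. For large $t$, the top-up is then of type (b), through an exchange $(j,i)$ with $c=c(j,i)>(\log t)^3$.

On $G_t$, Step A gives $D_t\le Kb(t)\le c/2$. So the base played was optimal in at least half of the $c$ counted stages. At each of these, $j$ had a border in $[\theta_j,\theta_i]$. Some $\lambda$ in this interval therefore satisfies
$$n:=n_{s-1}(j,\lambda)\ge \frac c{2N}.$$

Suppose that $\lambda=\theta_j$. Then $j$ lay in an optimal base at $n$ stages, so $\omega_{s-1}(j)\ge2^{-N}n$. Since $\log t+q=O(c^{1/3})$, (5.5) gives, for large $t$,
$$x_{s-1}(j)\ge b(c)>T_{s-1}(j).$$

Suppose that $\lambda>\theta_j$. Since $T_{s-1}(i)\ge c$ and $\theta_i\ge\lambda$, (5.2) gives $\hat\theta(i)\ge\lambda^-$ for large $t$. The test in 3(b) then implies $\Lambda^j(\lambda^-)<z(c)$. By (5.3),

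$$T_{s-1}(j)\le\big(I(\theta_j,\lambda)^{-1}+\varepsilon\big)\log z(c)\le\frac{\log(1+n)}{I(\theta_j,\lambda)}+2\varepsilon\log t .$$

Here $n$ is large, so the minimum in (3.1) is its logarithmic term. The right side is thus at most $d_{s-1}(j)+2\varepsilon\log t$, and (5.5) completes the proof. ∎

To finish Step B, put $e=T-V$ and $w=N(W_t[x]+N)$. The coordinate $e(j)$ can increase only at a veto or when $j$ is topped up, and then by at most one. Just after a top-up of $j$, Lemmas 4.2 and 5.2 give
$$e(j)\le w+\delta+2\varepsilon\log t+1 .$$
By Lemma 5.1, for large $t$,
$$e_t(j)\le w+\delta+3\varepsilon\log t\qquad\text{for all }j.$$
The coordinates of $e_t$ sum to zero, so $\|e_t\|\le(N-1)(w+\delta+3\varepsilon\log t)$. Adding $\|V_t-x_t\|\le w$ proves Step B. ∎

**Proof of Step C:** For $s\le q$, both vectors are nonnegative with total at most $Nq$. So let $s>q$.

Call an arm *rare* if it was available in at most $q$ of the first $s$ stages. Interchangeable arms are available at the same stages. Hence a rare arm is never tied with a nonrare arm, either in $C$ or in $\tilde C_s$.

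By (5.8), every nonrare arm has more than $a_t$ samples. By (5.2) and regularity, for large $t$ two nonrare arms are joined exactly when their parameters are equal. On the nonrare arms, therefore, $\tilde C_s$ and $C$ have the same order and the same ties, and their parameters differ by $o(1)$, uniformly in $s$.

Replace the constraint by $\{\emptyset\}$ at each stage up to $s$ where a rare arm is available. This alters at most $Nq$ stages. The function
$$n\mapsto\min\{n/N,\ \log(1+n)/I\}$$
is concave, nondecreasing, zero at zero and at most $n/N$. It is thus $1/N$-Lipschitz for every $I>0$. For *every* configuration, the replacement therefore changes each demand by at most $q$, each $g_s(A)$ by at most $2N^2q$, and each ideal count by at most $4N^2q$.

In the altered sequence, rare arms have zero demand and do not affect borders or the functions $\rho_u$. Their ideal counts are zero under both configurations, and the other ideal counts are computed as if the rare arms were absent.

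For the other arms, corresponding border counts agree under $C$ and $\tilde C_s$, because they depend only on the order and the ties. By continuity, the factors $1/I$ in (3.1) differ by $o(1)$. The demands, and hence the ideal counts, differ by $o(1)\log(1+s)$. This proves Step C and the theorem. ∎

**Remark:** The variable $Z$ and the events $G_t$ depend only on the reward sequences, and the rest of the proof is pathwise. Thus (5.1) also holds for constraints chosen in response to the past, provided $C$ is regular for every realized sequence. Both sides are then read in expectation, with $\mathbf E\,r_t(T_t)$ on the left. We make no claim about the size of the error term at practical horizons.

## 6. Known constraints: The bound is exact

**Theorem 6.1:** Fix any sequence of constraints.

(a) For each regular $C$, some uniformly good family has $R_t(C)=L_t+o(\log t)$.

(b) If every arm is available at every stage, one uniformly good family achieves this at all regular $C$. In particular, if only the number of plays varies, one family achieves it at every $C$.

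**Proof:** For horizon $t$, use the rule of §5 with $h=t$. By Step A, the family is uniformly good whatever the targets are. The lower bound is Theorem 3.1, so only the upper bound remains.

For (a), take as target the schedule given by the second part of Lemma 3.1. It has zero defect and cost $L_t$, and it satisfies (5.5) with $\delta=0$. Step B and (5.4) give the result.

For (b), use any fixed schedule as target for $s\le q$. After stage $q+1$, form $\tilde C=\tilde C_{q+1}$. Let $y$ be the schedule of Lemma 3.1 for $\tilde C$ and horizon $t$, using the second part of that lemma if $\tilde C$ is regular. Put $x_s=y_s$ for $s>q$.

Suppose that $C$ is regular and that $G_t$ occurs. No arm is rare at stage $q+1$. As in Step C, $\tilde C$ has the order and ties of $C$, so it is regular and has the same schedule $\omega$. Its demands up to stage $t$ differ from those of $C$ by $o(\log t)$.

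It follows that $r_t(x_t)=L_t+o(\log t)$, that $W_t[x]\le2Nq$, and that (5.5) holds with $\delta=o(\log t)$. Apply Step B and (5.4) again. ∎

For a single rule, the same argument describes all attainable tradeoffs between horizons.

**Theorem 6.2:** Fix a sequence and a regular $C$, and let $\psi(t)=O(\log t)$. There is a uniformly good rule with $R_t(C)=\psi(t)+o(\log t)$ if and only if there is a schedule $y$ with

$$y_t(j)\ge d_t(j)-o(\log t)\ \text{ for all }j,\qquad r_t(y_t)=\psi(t)+o(\log t).$$

**Proof:** Given the rule, take $y=\mathbf ET$ and use (3.6).

Given the schedule, average it over permutations of tied arms. By (2.1), the result satisfies $\|y_s-\omega_s\|\le r_s(y_s)/\Delta$. Use it as the target in §5, with $h=0$. Then (5.5) holds with $\delta=o(\log t)$, and the defect is zero. Steps A and B and (5.4) give the rule. ∎

## 7. Particular sequences: Constants and counterexamples

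Let $k_t(\mathcal B)$ count the occurrences of the constraint $\mathcal B$ up to stage $t$. Call $\mathcal B$

- *frequent* if $\log k_t(\mathcal B)/\log t\to\alpha(\mathcal B)>0$;
- *sparse* if $k_t(\mathcal B)/\log t\to\beta(\mathcal B)<\infty$.

Let $J$ be the set of arms that are available under some frequent constraint but lie in no optimal base of any frequent constraint. For $j\in J$, let $\lambda_j(\mathcal B)$ be its border under $\mathcal B$, and put

$$\delta_j=\max_{\mathcal B}\frac{\alpha(\mathcal B)}{I(\theta_j,\lambda_j(\mathcal B))},\qquad \pi_j=\min_{\mathcal B}\,[\mu(\lambda_j(\mathcal B))-\mu_j].$$

Both extrema are over the frequent constraints under which $j$ is available. For $v$ in the convex hull of the bases in $\mathcal B$, let $\mathrm{loss}_{\mathcal B}(v)$ be the mean reward of an optimal base minus $\sum_j\mu_jv(j)$.

**Theorem 7.1:** Suppose that every constraint is frequent or sparse, and that $C$ is regular. Then $\Phi^*$ is asymptotically efficient at $C$, and $R_t(C)/\log t$ converges to

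$$\ell=\min_{(v_{\mathcal B})}\Big\{\sum_{\mathcal B}\beta(\mathcal B)\,\mathrm{loss}_{\mathcal B}(v_{\mathcal B})+\sum_{j\in J}\pi_j\Big(\delta_j-\sum_{\mathcal B}\beta(\mathcal B)v_{\mathcal B}(j)\Big)^+\Big\}.$$

Here $\mathcal B$ runs over the sparse constraints, and $v_{\mathcal B}$ over the convex hull of the bases in $\mathcal B$.

**Proof:** For $j\in J$ we have $d_t(j)=(\delta_j+o(1))\log t$. By (M2), a base $B'$ of a frequent constraint loses at least $\sum_{j\in B'\cap J}\pi_j$. Apply this to the schedule of Lemma 3.1, taking $v_{\mathcal B}$ to be its average increment under the sparse constraint $\mathcal B$. We obtain $L_t\ge(\ell-o(1))\log t$.

Next we build one schedule for all horizons. Fix minimizing vectors $v_{\mathcal B}$ and use them at the sparse stages. Let $u_j$ be the positive part that multiplies $\pi_j$ in the formula for $\ell$.

At a frequent stage $s$, use the average of $N$ vectors, one assigned to each arm. Each is normally the increment of $\omega$. The exception is the vector of an arm $j\in J$ when the current constraint attains $\pi_j$ and $j$ has so far received less than $u_j\log s$ at frequent stages. That vector is an optimal base with $j$ exchanged for an arm at its border.

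For each $\varepsilon\in(0,1)$, every frequent constraint occurs polynomially often in $(t^{1-\varepsilon},t]$. So $j\in J$ receives $(u_j+o(1))\log t$ at frequent stages, at unit price $\pi_j$. An arm outside $J$ either receives a positive power of $t$, or is available only at sparse stages and has demand $O(\log\log t)$.

The schedule thus meets the demands to within $o(\log t)$ and costs $(\ell+o(1))\log t$. Lemma 3.2 gives $L_t=(\ell+o(1))\log t$ and $W_t=o(\log t)$. Theorems 3.1 and 5.1 finish the proof. ∎

Three cases follow directly. In the first two, $\theta_1\ge\dots\ge\theta_N$.

1. Suppose each value $m$ of $m_t$ occurs either $t^{\alpha_m+o(1)}$ times, with $\alpha_m>0$, or $o(\log t)$ times. If $M$ is the largest frequent value, then
$$\ell=\sum_{j:\,\theta_j<\theta_M}(\mu_M-\mu_j)\,\max_{m\text{ frequent}}\frac{\alpha_m}{I(\theta_j,\theta_m)} .$$
The price and the amount of evidence may come from different values of $m$. A constant sequence gives (1.1).

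2. Suppose $m_t=m$, except at $(\beta+o(1))\log t$ of the first $t$ stages, where $m_t=N$. Then
$$\ell=\sum_{j:\,\theta_j<\theta_m}(\mu_m-\mu_j)\big(I(\theta_j,\theta_m)^{-1}-\beta\big)^+ .$$

3. For almost every path of a stationary ergodic process of constraints, every constraint that occurs has $\alpha=1$. For regular $C$ the constant is then $\sum_{j\in J}\pi_j\delta_j$.

**Theorem 7.2:** There is a sequence $m_t\in\{1,2\}$ for three arms such that no uniformly good rule is asymptotically efficient at any configuration with three distinct parameters. This includes rules that know the sequence.

**Proof:** For $i\ge3$ put $\tau_i=2^{i!}$. Let $m_t=2$ when $\tau_i<t\le2\tau_i$ for some $i$, and let $m_t=1$ otherwise. Let $k_t$ count the stages up to $t$ with two plays, so that $k_t/\log t\to\infty$.

Label the arms so that $\theta_1>\theta_2>\theta_3$. From (3.2),

$$g_t(\{3\})=d_t(3),\qquad g_t(\{2,3\})=k_t+\max_{s\le t}\,[d_s(2)+d_s(3)-k_s].$$

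The maximum is eventually constant. Hence $x_t^*(2)=k_t-d_t(3)+\text{const}$ for large $t$.

Take $s=2\tau_i$ and $t=\tau_{i+1}$. Then $k_s=k_t$ and $d_s(3)=o(\log t)$, so

$$W_t\ge x_s^*(2)-x_t^*(2)=d_t(3)-d_s(3)\ge\frac{(1-o(1))\log t}{I(\theta_3,\theta_1)} .$$

Corollary 5.1 gives the result. ∎

**Remark:** Without regularity, no rule that is uniformly good for all sequences and does not see future constraints can satisfy (5.1).

To see this, take single plays and $\theta_1>\theta_2=\theta_3$, and write $I=I(\theta_2,\theta_1)$. Use episodes ending at rapidly increasing times $t_i$, with $t_{i-1}\le\sqrt{\log t_i}$. Episode $i$ opens with $\lceil\log(1+t_i)/I\rceil$ stages at which only arms 2 and 3 are available. For the rest of the episode, only arm 1 and one arm $j_i\in\{2,3\}$ are available.

Giving all the opening stages to $j_i$ meets the demands at no cost. Hence $x^*=\omega$ and $L_t=W_t=0$.

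Given the rule, choose $j_i$ to be the arm with the smaller expected number of plays in the opening stages of episode $i$. By (3.6),
$$R_{t_i}(C)\ge(\mu_1-\mu_2)\Big(\frac1{2I}-o(1)\Big)\log t_i ,$$
which contradicts (5.1).
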